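# A Short Proof of the Balanced-Source Theorem for the Multiway Relay Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ong and Timo proved that every balanced source lies in a class $\mathcal P^*$ on which separate source and channel coding is optimal for the finite-field multiway relay channel. We reprove their theorem, for any number $L\ge 2$ of users, with a single double count. The argument needs only that, for each $2\le k\le L-1$, the conditional multiple-mutual informations of order $k$ agree within a factor of $k/(k-1)$. This hypothesis is implied by balance, and the factor cannot be increased. We also prove the associated coding theorems directly. For finite source alphabets and links of positive capacity, we show that joint source-channel coding attains the cut-set bound for every memoryless source.

## I. Introduction

In a *multiway relay channel*, several users who cannot hear one another trade data through a common relay. We study the following version of the problem:

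- Each of $L\ge2$ users observes one component of a finite-alphabet memoryless source and wants all the other components.
- The links to and from the relay are additive-noise channels over a finite field, and they all have positive capacity.

The figure of merit is the *optimal source-channel rate* $\kappa^*$, which measures how many channel uses each source symbol costs.

Ong, Lechner, Johnson and Kellett [2] found $\kappa^*$ for three users whose conditional mutual informations obey the triangle inequality. Ong, Timo and Johnson [3] gave a balance condition for more users. Ong and Timo [1] then isolated a class $\mathcal P^*$ on which separate source and channel codes meet the cut-set bound. Their main theorem [1, Thm. 3] states that $\mathcal P^*$ contains every *balanced* source.

The two proofs known to us, in [1] and [3], follow the same plan. They expand a candidate rate tuple with coefficients of both signs, arrange the terms in a table, count the positive and negative cells in three cases, and compare the resulting binomial expressions. The present paper keeps their rate tuple but writes it as a sum of *non-negative* terms. Every rate constraint then follows from the same count, with no case distinction and no binomial estimate.

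Section II sets up the problem and states two coding theorems, which are proved in the appendices. One recovers the separation result of [1]. The other determines $\kappa^*$ for all sources in the above setup, a question that [1] leaves open.

Section III contains the new proof of the balanced-source theorem. It uses only definitions from Section II and can be read without the appendices. We also show there that the constant produced by the proof is the best possible.

## II. Optimal Source-Channel Rate

### A. Notation

We write $[a,b]:=\{a,\dots,b\}$ and reserve $\subset$ for strict inclusion. Complements are taken in $[1,L]$, and $\ell^{\rm c}:=[1,L]\setminus\{\ell\}$. We abbreviate $\mathcal S\cup\{a\}$ to $\mathcal S+a$ and $\mathcal S\setminus\{a\}$ to $\mathcal S-a$. For $\mathbf r\in\mathbb R^L$, put $r(\mathcal S):=\sum_{\ell\in\mathcal S}r_\ell$. Logarithms are binary.

### B. Source and channel models

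Let $(W_1,\dots,W_L)\sim p$ take values in finite alphabets. Put $W_{\mathcal S}:=(W_\ell:\ell\in\mathcal S)$ and
$$h(\mathcal S):=H(W_{\mathcal S}\mid W_{\mathcal S^{\rm c}}).$$
The data $\mathbf W=(\mathbf W_1,\dots,\mathbf W_L)$ consist of $m$ independent copies of the source, and user $\ell$ holds $\mathbf W_\ell$.

Let $\mathcal F$ be a field with $q$ elements. In each channel use, user $\ell$ sends $X_\ell\in\mathcal F$ and the relay sends $V\in\mathcal F$. The relay and user $\ell$ receive, respectively,
$$U=X_1+\dots+X_L+Z\qquad\text{and}\qquad Y_\ell=V+N_\ell .$$
The noises are iid over time, independent of one another, and independent of the source. We assume throughout that
$$C_\ell:=\log q-\max\{H(Z),H(N_\ell)\}>0,\qquad \forall\ \ell\in[1,L].$$

### C. Codes and the optimal rate

An $(m,n)$-code uses the channel $n$ times. Each input of a user is a function of its data and its past outputs, and each input of the relay is a function of the relay's past outputs. At the end, user $\ell$ estimates $\mathbf W$ from $(\mathbf W_\ell,\mathbf Y_\ell)$.

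A rate $\kappa$ is *achievable* if there are codes with $n/m=\kappa$ for which the probability that some user errs is arbitrarily small. The infimum of the achievable rates is $\kappa^*$.

**Theorem 1.** *For every source $p$,*
$$\kappa^*=\Psi:=\max_{\ell\in[1,L]}\frac{h(\ell^{\rm c})}{C_\ell}.$$

*Proof:* See Appendix A.

The lower bound is [1, Thm. 1]. Equality was shown for the source classes in [1]–[3], and for pairwise shared messages in [4].

### D. Separation and the class $\mathcal P^*$

A code is *separate* if it compresses each user's data to an index and exchanges the indices with a channel code built for independent uniform messages. Let $\mathcal R(p)$ be the set of non-negative $\mathbf r\in\mathbb R^L$ with
$$r(\mathcal S)\ge h(\mathcal S),\qquad\forall\ \mathcal S\subset[1,L].$$
This is also the omniscience region of Csiszár and Narayan [5].

**Theorem 2** (cf. [1, Thm. 2]). *If $\mathbf r\in\mathcal R(p)$, then separate codes achieve every rational $\kappa>\max_\ell r(\ell^{\rm c})/C_\ell$.*

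*Proof:* See Appendix B.

**Definition 1** ([1]). A source $p$ belongs to $\mathcal P^*$ if some $\mathbf r\in\mathcal R(p)$ satisfies
$$r(\ell^{\rm c})=h(\ell^{\rm c}),\qquad\forall\ \ell\in[1,L].\tag{1}$$

For such an $\mathbf r$, the threshold in Theorem 2 equals $\Psi$. Separation is therefore optimal on $\mathcal P^*$, whatever the noise distributions.

## III. Balanced Sources

### A. The balanced-source theorem

The *conditional multiple-mutual information* of $\mathcal K\subseteq[1,L]$ is
$$I_{\mathcal K}:=\sum_{\mathcal T\subseteq\mathcal K}(-1)^{|\mathcal T|-1}H(W_{\mathcal T}\mid W_{\mathcal K^{\rm c}}).$$
In particular, $I_\emptyset=0$ and $I_{\{\ell\}}=H(W_\ell\mid W_{\ell^{\rm c}})\ge0$. Let $\overline\mu_k$ and $\underline\mu_k$ be the largest and smallest values of $I_{\mathcal K}$ with $|\mathcal K|=k$.

**Definition 2** ([1]). A source is *balanced*, written $p\in\mathcal P_{\rm bal}$, if $\overline\mu_k\le\mathsf{gap}_k\,\underline\mu_k$ for all $k\in[2,L-1]$, where
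$$\mathsf{gap}_k:=1+\frac{L-1}{k(2L-k-3)}.$$

Our proof is built on the quantities
$$z_\ell(\mathcal A):=\sum_{a\in\mathcal A}I_{\mathcal A-a}-(|\mathcal A|-1)\,I_{\mathcal A-\ell},\qquad \ell\in\mathcal A\subseteq[1,L].\tag{2}$$

**Theorem 3.** *For every $L\ge2$, we have $\mathcal P_{\rm bal}\subseteq\mathcal P^*$. More precisely, each of the following statements implies the next:*

1. *$p\in\mathcal P_{\rm bal}$.*
2. *$(k-1)\,\overline\mu_k\le k\,\underline\mu_k$ for all $k\in[2,L-1]$.*
3. *$z_\ell(\mathcal A)\ge0$ whenever $\ell\in\mathcal A\subseteq[1,L]$.*
4. *$p\in\mathcal P^*$.*

We need one standard fact about the $I$-measure [6, Chap. 3], which also appears as [1, Lem. 3]. It is an instance of inclusion–exclusion.

**Lemma 1.** *$h(\mathcal S)=\sum_{\mathcal K\subseteq\mathcal S}I_{\mathcal K}$ for all $\mathcal S\subseteq[1,L]$.*

*Proof:* By the chain rule, $H(W_{\mathcal T}\mid W_{\mathcal K^{\rm c}})=h(\mathcal K)-h(\mathcal K\setminus\mathcal T)$ for $\mathcal T\subseteq\mathcal K$. Hence
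$$I_{\mathcal K}=\sum_{\mathcal T\subseteq\mathcal K}(-1)^{|\mathcal T|}h(\mathcal K\setminus\mathcal T),$$
because $\sum_{\mathcal T\subseteq\mathcal K}(-1)^{|\mathcal T|}=0$ for $\mathcal K\neq\emptyset$, and $h(\emptyset)=0$. Sum over $\mathcal K\subseteq\mathcal S$. The coefficient of $h(\mathcal J)$ is $\sum_{\mathcal T\subseteq\mathcal S\setminus\mathcal J}(-1)^{|\mathcal T|}$, which is one if $\mathcal J=\mathcal S$ and zero otherwise. ∎

### B. Proof of Theorem 3

*1) implies 2).* Since $\mathsf{gap}_k>1$, the inequalities $\underline\mu_k\le\overline\mu_k\le\mathsf{gap}_k\,\underline\mu_k$ force $\underline\mu_k\ge0$. It remains to note that
$$\frac{k}{k-1}-\mathsf{gap}_k=\frac{(k+1)(L-1-k)}{k(k-1)(2L-k-3)}\ge0.\tag{3}$$

*2) implies 3).* We have $z_\ell(\{\ell\})=0$ and $z_\ell(\{\ell,a\})=I_{\{\ell\}}\ge0$. If $|\mathcal A|=k+1\ge3$, then
$$z_\ell(\mathcal A)=\sum_{a\in\mathcal A-\ell}I_{\mathcal A-a}-(k-1)I_{\mathcal A-\ell}\ \ge\ k\,\underline\mu_k-(k-1)\,\overline\mu_k\ \ge\ 0 .$$

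*3) implies 4).* Sum (2) over $\ell\in\mathcal A$ to get the first identity below. For the second, take $\mathcal A=\mathcal K+a$ with $a\notin\mathcal K$, and subtract $z_a(\mathcal A)$ from the first:
$$\sum_{\ell\in\mathcal A}z_\ell(\mathcal A)=\sum_{a\in\mathcal A}I_{\mathcal A-a},\qquad\qquad
\sum_{\ell\in\mathcal K}z_\ell(\mathcal K+a)=|\mathcal K|\,I_{\mathcal K}.\tag{4}$$
The second identity shows that $I_{\mathcal K}\ge0$ for every $\mathcal K\subset[1,L]$. Define the non-negative rates
$$r_\ell:=\frac1{L-1}\sum_{\mathcal A\ni\ell}z_\ell(\mathcal A).\tag{5}$$
For any $\mathcal S\subset[1,L]$,
$$\begin{aligned}
(L-1)\,r(\mathcal S)
&=\sum_{\mathcal A\subseteq[1,L]}\ \sum_{\ell\in\mathcal A\cap\mathcal S}z_\ell(\mathcal A)\\
&\overset{\rm a}{\ge}\sum_{\mathcal A\subseteq\mathcal S}\ \sum_{\ell\in\mathcal A}z_\ell(\mathcal A)
+\sum_{\mathcal K\subseteq\mathcal S}\ \sum_{a\in\mathcal S^{\rm c}}\ \sum_{\ell\in\mathcal K}z_\ell(\mathcal K+a)\\
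&\overset{\rm b}{=}\sum_{\mathcal K\subseteq\mathcal S}\Big(|\mathcal S|-|\mathcal K|+(L-|\mathcal S|)\,|\mathcal K|\Big)I_{\mathcal K}\\
&\overset{\rm c}{\ge}(L-1)\,h(\mathcal S).
\end{aligned}\tag{6}$$

Notes on (6):

- **a.** Discard the sets $\mathcal A$ that have two or more elements outside $\mathcal S$.
- **b.** Apply (4). Each $\mathcal K\subseteq\mathcal S$ arises as $\mathcal A-a$ from exactly $|\mathcal S|-|\mathcal K|$ sets $\mathcal A\subseteq\mathcal S$.
- **c.** The coefficient of $I_{\mathcal K}$ equals $L-1+(|\mathcal K|-1)(L-1-|\mathcal S|)$, which is at least $L-1$ for $\mathcal K\ne\emptyset$. Now use $I_\emptyset=0$, $I_{\mathcal K}\ge0$ and Lemma 1.

Thus $\mathbf r\in\mathcal R(p)$. If $|\mathcal S|=L-1$, then step (a) discards nothing and every coefficient in step (c) equals $L-1$. So (6) is then an equality, which is (1). Hence $p\in\mathcal P^*$. ∎

### C. Comparison with earlier conditions

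For $L=3$, statement 3) is the triangle inequality for $I_{\{1,2\}},I_{\{1,3\}},I_{\{2,3\}}$, and (5) is the rate choice of [2]. Theorem 3 therefore contains that three-user condition, which is weaker than Definition 2. For larger sets, inequalities of the form $z_\ell(\mathcal A)\ge0$ are familiar from the theory of multiway metrics [7], [8].

The inequality in statement 2) occurs in [1] and [3] as a consequence of balance, where it handles the case $k>|\mathcal S|$. Theorem 3 shows that it suffices by itself. By (3), its factor is strictly larger than $\mathsf{gap}_k$ for all $k\in[2,L-2]$. The next proposition shows that no further increase is possible.

**Proposition 1.** *Let $L\ge3$, $k\in[2,L-1]$ and $\gamma>k/(k-1)$. There is a finite-alphabet source outside $\mathcal P^*$ with $\overline\mu_k=\gamma\,\underline\mu_k>0$ and $I_{\mathcal K}=0$ whenever $|\mathcal K|\neq k$.*

*Proof:* For the sets $\mathcal K$ of size $k$, take independent finite random variables $B_{\mathcal K}$ with entropy $1$ if $1\in\mathcal K$ and entropy $\gamma$ otherwise. Let $W_\ell:=(B_{\mathcal K}:\mathcal K\ni\ell)$. Then $h(\mathcal S)$ is the sum of $H(B_{\mathcal K})$ over the $k$-subsets of $\mathcal S$. By Lemma 1 and induction on $|\mathcal K|$, we get $I_{\mathcal K}=H(B_{\mathcal K})$ for $|\mathcal K|=k$, and $I_{\mathcal K}=0$ otherwise.

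The equality case of (6) uses no sign assumption, so (5) solves (1). It is the only solution, since adding the equations in (1) determines $r([1,L])$ and hence each $r_\ell$. However, $z_1(\mathcal A)=k-(k-1)\gamma<0$ when $|\mathcal A|=k+1$, and $z_1(\mathcal A)=0$ otherwise. So $r_1<0$ and $p\notin\mathcal P^*$. ∎

## IV. Summary and Conclusions

The inclusion $\mathcal P_{\rm bal}\subseteq\mathcal P^*$ comes down to two observations: balance makes every $z_\ell(\mathcal A)$ non-negative, and the rates (5) then satisfy (6). The argument gives the sharp factor $k/(k-1)$ and includes the earlier three-user triangle condition.

Together with Theorems 1 and 2, this proves that a balanced source has $\kappa^*=\Psi$ and that separate codes suffice. In the model of Section II, the formula $\kappa^*=\Psi$ holds without any balance assumption if joint coding is allowed.

## Appendix A: Proof of Theorem 1

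### A. Converse

This is the usual cut-set argument, as in [1]. Take an $(m,n)$-code with $n/m=\kappa$ and error probability at most $\epsilon\le1/2$. By Fano's inequality,
$$m\,h(\ell^{\rm c})\le I(\mathbf W;\mathbf Y_\ell\mid\mathbf W_\ell)+H_{\rm b}(\epsilon)+\epsilon m\sum_i\log|\mathcal W_i|,$$
where $H_{\rm b}$ is the binary entropy function and $\mathcal W_i$ is the alphabet of $W_i$. Let $\mathbf N$ collect all the downlink noise. We have
$$\begin{aligned}
I(\mathbf W;\mathbf Y_\ell\mid\mathbf W_\ell)&\le n\log q-H(\mathbf Y_\ell\mid\mathbf W)\overset{\rm a}{\le}n\big(\log q-H(N_\ell)\big),\\
I(\mathbf W;\mathbf Y_\ell\mid\mathbf W_\ell)&\overset{\rm b}{\le}I(\mathbf W;\mathbf U\mid\mathbf W_\ell,\mathbf N)\le n\log q-H(\mathbf U\mid\mathbf W,\mathbf N)\overset{\rm c}{=}n\big(\log q-H(Z)\big).
\end{aligned}$$

Notes:

- **a.** Use the chain rule and condition the $t$-th term further on $V_t$. The noise $N_{\ell,t}$ is independent of $(\mathbf W,Y_\ell^{t-1},V_t)$.
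- **b.** $\mathbf Y_\ell$ is a function of $(\mathbf U,\mathbf N)$, and $\mathbf N$ is independent of $\mathbf W$.
- **c.** $(\mathbf W,\mathbf N,U^{t-1})$ determines all inputs at time $t$ and is independent of $Z_t$.

Dividing by $m$ and letting $\epsilon\to0$ gives $h(\ell^{\rm c})\le\kappa C_\ell$ for every $\ell$. Hence $\kappa^*\ge\Psi$.

### B. A coding lemma

The next lemma combines three known ideas. The relay decodes a sum through a shared linear code [9], [10]. Correlated data are mixed by random maps, as in network coding and deterministic relay networks [11], [12]. Each receiver searches only among the candidates allowed by its side information [13].

A *round* consists of $n$ uplink uses followed by $n$ downlink uses.

**Lemma 2.** *Fix $0<3\delta\le\min_\ell C_\ell$. Let $\mathbf M=(M_1,\dots,M_L)$ have any distribution on a finite product set $\mathcal M_1\times\dots\times\mathcal M_L$, independent of the noise, and let user $\ell$ hold $M_\ell$. Suppose that $M_\ell$ determines a list $\Lambda_\ell$ of at most $2^{n(C_\ell-3\delta)}$ tuples. Then some one-round code delivers $\mathbf M$ to all users with error probability at most*
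$$\sum_\ell\mathbb P[\mathbf M\notin\Lambda_\ell]+\varepsilon_n,$$
*where $\varepsilon_n\to0$ depends only on $\delta$ and the channel.*

*Proof:* Let $\mathcal Z,\mathcal N_\ell\subseteq\mathcal F^n$ be typical sets for the noises. Their probabilities tend to one, and their sizes are at most $2^{n(H(Z)+\delta)}$ and $2^{n(H(N_\ell)+\delta)}$. Put
$$d:=\left\lceil \frac{n(\log q-H(Z)-2\delta)}{\log q}\right\rceil .$$
Draw a matrix $G\in\mathcal F^{d\times n}$, maps $f_i:\mathcal M_i\to\mathcal F^d$, and a map $\phi:\mathcal F^d\to\mathcal F^n$, all independently and uniformly. Let $s(\mathbf m):=\sum_if_i(m_i)$.

*Uplink.* User $i$ sends $f_i(M_i)G$, so the relay receives $\mathbf U=s(\mathbf M)G+\mathbf Z$. It looks for a unique $s'\in\mathcal F^d$ with $\mathbf U-s'G\in\mathcal Z$. For $s'\neq s(\mathbf M)$, this difference is uniform on $\mathcal F^n$. The relay therefore fails with probability at most
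$$\mathbb P[\mathbf Z\notin\mathcal Z]+q^{d-n}|\mathcal Z|\le\mathbb P[\mathbf Z\notin\mathcal Z]+q\,2^{-n\delta}.$$

*Downlink.* The relay applies $\phi$ to its estimate and sends the result. Having counted its error separately, we may analyse the system in which it always sends $\phi(s(\mathbf M))$. User $\ell$ looks for a unique $\mathbf m\in\Lambda_\ell$ with $\mathbf Y_\ell-\phi(s(\mathbf m))\in\mathcal N_\ell$.

Condition on $\mathbf M$ and fix $\mathbf m\ne\mathbf M$, say with $m_i\neq M_i$. The vector $f_i(m_i)$ is uniform and independent of every other term in $s(\mathbf m)-s(\mathbf M)$. Hence $s(\mathbf m)=s(\mathbf M)$ with probability $q^{-d}$. Given that these two values differ, $\mathbf Y_\ell-\phi(s(\mathbf m))$ is uniform on $\mathcal F^n$. The probability that some wrong candidate passes the test is thus at most
$$2^{n(C_\ell-3\delta)}\big(q^{-d}+q^{-n}|\mathcal N_\ell|\big)\le2^{-n\delta}+2^{-2n\delta}.$$
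The true tuple is found unless this happens, or $\mathbf M\notin\Lambda_\ell$, or $\mathbf N_\ell\notin\mathcal N_\ell$. Add these bounds over the users, and fix a realisation of $(G,f_1,\dots,f_L,\phi)$ that is no worse than the average. ∎

Rounds are pipelined in the standard way. Suppose that one round with $n=\lceil\kappa_0m\rceil$ exchanges $m$ source symbols with error probability tending to zero. Overlapping each downlink with the next uplink fits $B$ rounds into $(B+1)n$ channel uses, and it multiplies the error probability by at most $B$. Given a rational $\kappa>\kappa_0$, fix $B$ with $(B+1)\kappa_0<B\kappa$, take $m$ large with $\kappa m$ an integer, and pad with idle channel uses. This shows that $\kappa$ is achievable.

### C. Achievability

For $\eta>0$, let $\mathcal T_\eta$ be the set of source sequences $\mathbf w$ of positive probability such that
$$p(\mathbf w_{\mathcal S}\mid\mathbf w_{\mathcal S^{\rm c}})\ge2^{-m(h(\mathcal S)+\eta)},\qquad\forall\ \mathcal S\subset[1,L].$$
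By the law of large numbers, $\mathbb P[\mathbf W\in\mathcal T_\eta]\to1$. Conditional probabilities sum to one, so for each fixed $\mathbf v$,
$$\big|\{\mathbf w\in\mathcal T_\eta:\mathbf w_{\mathcal S^{\rm c}}=\mathbf v\}\big|\le2^{m(h(\mathcal S)+\eta)}.\tag{7}$$

Let $\kappa_0>\Psi$ and $n=\lceil\kappa_0m\rceil$. Choose $\eta,\delta>0$ with $h(\ell^{\rm c})+\eta\le\kappa_0(C_\ell-3\delta)$ for all $\ell$. Take $\mathbf M=\mathbf W$ and
$$\Lambda_\ell=\{\mathbf w\in\mathcal T_\eta:\mathbf w_\ell=\mathbf W_\ell\}.$$
By (7), these lists are small enough for Lemma 2, and the resulting error probability tends to zero. Pipelining gives $\kappa^*\le\kappa_0$, and hence $\kappa^*\le\Psi$. ∎

## Appendix B: Proof of Theorem 2

Let $\kappa>\kappa_0>\max_\ell r(\ell^{\rm c})/C_\ell$ and $n=\lceil\kappa_0m\rceil$. Choose $\eta,\delta>0$ with $r(\ell^{\rm c})+3L\eta\le\kappa_0(C_\ell-3\delta)$ for all $\ell$. Let $\mathcal M_i$ have $\lceil2^{m(r_i+2\eta)}\rceil$ elements, which is at most $2^{m(r_i+3\eta)}$ for $m\ge1/\eta$.

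### A. Channel code

Apply Lemma 2 to independent uniform messages $M_i\in\mathcal M_i$, taking $\Lambda_\ell$ to be all tuples with $\ell$-th entry $M_\ell$. This gives a channel code whose average error probability tends to zero, as in [10]. Fix this code.

### B. Source code

We use random binning [14]. Each user $i$ assigns an independent uniform index in $\mathcal M_i$ to each of its possible data sequences. Given all $L$ indices, user $\ell$ looks for a unique member of $\mathcal T_\eta$ that agrees with them and with $\mathbf W_\ell$.

A wrong candidate differs from $\mathbf W$ in exactly the components of some nonempty $\mathcal S\subseteq\ell^{\rm c}$. It matches the indices with probability at most $2^{-m(r(\mathcal S)+2\eta)}$. By (7) and $r(\mathcal S)\ge h(\mathcal S)$, user $\ell$ fails with probability at most
$$\mathbb P[\mathbf W\notin\mathcal T_\eta]+2^L2^{-m\eta}\to0 .$$

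### C. Concatenation

For every value of $\mathbf W$, random binning makes the $L$ indices independent and uniform. Averaged over the binning, the channel code therefore has the same error probability as it has for uniform messages. So some choice of bins makes the sum of the source and channel error probabilities tend to zero. Pipelining, as in Appendix A, shows that $\kappa$ is achievable with separate codes. ∎

## References

[1] L. Ong and R. Timo, "A multiway relay channel with balanced sources," arXiv:1605.09493, 2016.

[2] L. Ong, G. Lechner, S. J. Johnson, and C. M. Kellett, "The three-user finite-field multi-way relay channel with correlated sources," *IEEE Trans. Commun.*, vol. 61, no. 8, pp. 3125–3135, 2013.

[3] L. Ong, R. Timo, and S. J. Johnson, "The finite field multi-way relay channel with correlated sources: Beyond three users," in *Proc. IEEE Int. Symp. Inf. Theory*, 2012, arXiv:1205.5603.

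[4] L. Ong, S. J. Johnson, and C. M. Kellett, "Optimal coding functions for pairwise message sharing on finite-field multi-way relay channels," arXiv:1301.4730, 2013.

[5] I. Csiszár and P. Narayan, "Secrecy capacities for multiple terminals," *IEEE Trans. Inf. Theory*, vol. 50, no. 12, pp. 3047–3061, 2004.

[6] R. W. Yeung, *Information Theory and Network Coding*. Springer, 2008.

[7] M. Deza and I. G. Rosenberg, "$n$-Semimetrics," *European J. Combin.*, vol. 21, pp. 797–806, 2000.

[8] M. J. Warrens, "$n$-Way metrics," *J. Classification*, vol. 27, pp. 173–190, 2010.

[9] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 53, no. 10, pp. 3498–3516, 2007.

[10] L. Ong, S. J. Johnson, and C. M. Kellett, "The capacity region of multiway relay channels over finite fields with full data exchange," *IEEE Trans. Inf. Theory*, vol. 57, no. 5, pp. 3016–3031, 2011.

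[11] T. Ho, M. Médard, R. Koetter, D. R. Karger, M. Effros, J. Shi, and B. Leong, "A random linear network coding approach to multicast," *IEEE Trans. Inf. Theory*, vol. 52, no. 10, pp. 4413–4430, 2006.

[12] S. Mohajer, C. Tian, and S. N. Diggavi, "On source transmission over deterministic relay networks," in *Proc. IEEE Inf. Theory Workshop*, Cairo, 2010.

[13] E. Tuncel, "Slepian–Wolf coding over broadcast channels," *IEEE Trans. Inf. Theory*, vol. 52, no. 4, pp. 1469–1482, 2006.

[14] T. M. Cover, "A proof of the data compression theorem of Slepian and Wolf for ergodic sources," *IEEE Trans. Inf. Theory*, vol. 21, no. 2, pp. 226–228, 1975.
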